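# Optimal Error Rates for Transformations between Probability and Spohnian Disbelief in a Changing World

Claude

*Autonomous unpublished manuscript*

## Abstract

On a fixed finite set of worlds, every Spohnian disbelief function has a real-valued probability counterpart that respects its ordering of propositions under all conditioning. We determine how much of this survives when the world can change between observations. Both calculi are represented by finite-state processes that are allowed to stop, and a directed graph with a loop at every world lists the possible changes. The error of a transformation is the strength of the firmest comparison it fails to preserve within $n$ observations. In the worst case over processes on the graph, the best achievable error is bounded if no change is possible. Otherwise it is $\Theta(\log n)$ if all changes are irreversible or there are only two worlds, and $\Theta(n)$ in every remaining case. This holds in both directions, provided a Spohnian target may use real ranks. The $\epsilon$-rule attains these rates, and the lower bounds hold against finite-state targets of every size. We also show that it is undecidable whether a Spohnian process, with infinite ranks allowed, has an exactly congruent finite-state probabilistic counterpart.

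## 1 Introduction

A Spohnian disbelief function [16] gives each world in a finite set $\Omega$ a nonnegative integer rank, the least rank being 0. The rank of a proposition is the minimum over its worlds, and conditioning is subtraction. The usual link with probability is the $\epsilon$-rule, which reads rank $k$ as a probability proportional to $\epsilon^k$. Experiments with this rule [3, 7] found that the two calculi can order the same faults differently.

Giang and Shenoy [6] responded with the principle of *ordinal congruence*. Their transformation $S$ turns any disbelief function into a probability function under which less disbelieved propositions are strictly more probable, before and after conditioning. No infinitesimals are needed. Their purpose was to let a system acquire knowledge in one calculus and draw inferences in the other.

Such systems often monitor a world that changes. One could apply $S$ afresh after each observation, but then all the inference would still be done with ranks. We ask whether the *model* can be transformed, once, so that inference in the other calculus gives the right orderings. The Spohnian models we use are essentially the Markovian rankings of Friedman and Halpern [5].

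Let $\Sigma$ be a finite set of observations. A *record* is a word $w=o_1\cdots o_n$ over $\Sigma$.

**Definition 1 (Processes)** *A process has a finite set of hidden states, each labeled by a world.*

*A Spohnian process $\delta$ has initial ranks $r(s)$, not all infinite, and step ranks $r(s,o,s')$, in $\{0,1,\dots,\infty\}$. Given $w$, the path $s_0,\dots,s_n$ has rank $r(s_0)+\sum_i r(s_{i-1},o_i,s_i)$. We write $\delta(A,w)$ for the least rank of a path whose last state has its label in $A\subseteq\Omega$.*

*A probabilistic process $p$ has an initial distribution $q(s)$ and step probabilities $q(s,o,s')$ with $\sum_{o,s'}q(s,o,s')\le1$. We write $p(A,w)$ for the total probability of these same paths.*

Conditioning on $w$ subtracts $\delta(\Omega,w)$ or divides by $p(\Omega,w)$, so it does not affect comparisons. An observation may report an action as well as a measurement.

A process is allowed to stop. This accounts for the missing probability, and it is why we do not normalize ranks. Our upper bounds use this freedom. The lower bounds do not need it, since their source processes can be normalized by one extra observation that is never used.

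**Definition 2 (Errors)** *Let $w$ range over records of length at most $n$, and $A,B$ over nonempty propositions. With $\sup\emptyset=0$ and logarithms to base 2, put*

$$E_n(\delta\to p)=\sup\{\delta(B,w)-\delta(A,w):\ \delta(A,w)<\delta(B,w),\ p(A,w)\le p(B,w)\},$$

$$E_n(p\to\delta)=\sup\Big\{\log\frac{p(A,w)}{p(B,w)}:\ p(A,w)>p(B,w),\ \delta(A,w)\ge\delta(B,w)\Big\}.$$

*We call $p$ congruent with $\delta$ if $E_n(\delta\to p)=0$ for all $n$.*

Thus congruence is the second principle of [6], required after every record.

**Definition 3 (Change graphs)** *A change graph $G$ is a directed graph on $\Omega$ with a loop at every world. A process is on $G$ if its hidden states are the worlds themselves and every possible step follows an edge. The graph has*

- *type I if it has only loops;*
- *type II if it is not of type I, and either $|\Omega|=2$ or it has no directed cycle of length at least 2;*
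- *type III otherwise.*

For example, a system whose components can only break has type II. If it has at least two breakable components and one can also be repaired, it has type III.

For a Spohnian process $\delta$ with $d$ hidden states, the $\epsilon$-rule gives the process $p_\epsilon$. Its initial probabilities are proportional to $\epsilon^{r(s)}$, and its step probabilities are $\epsilon^{r(s,o,s')}/(d|\Sigma|)$.

**Example (the device):** A device is good ($g$) or faulty ($f$), both with initial rank 0. A test leaves the world unchanged and reports either an alarm $a$, which has rank 1 at $g$, or a clear result $c$, which has rank 1 at $f$. A run $\tau$ leaves the world unchanged or takes $g$ to $f$. Here and below, steps that are described without a rank have rank 0, and steps that are not described are impossible. The quantity $x=\delta(g,w)-\delta(f,w)$ starts at 0 and evolves by

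$$a:\ x\mapsto x+1,\qquad c:\ x\mapsto x-1,\qquad \tau:\ x\mapsto\max(x,0).\tag{1}$$

With $\epsilon=0.2$ we obtain the following table.

| record | degree of belief in $g$ | odds of $f$ to $g$ under $p_\epsilon$ |
|---|---|---|
| $\tau^{9}c$ | 1 | 2 |
| $\tau^{49}c^2$ | 2 | 2 |
| $\tau^{249}c^3$ | 3 | 2 |

So the $\epsilon$-rule contradicts beliefs of degree about $\log_5 n$. One might hope for a better transformation, as in the static case, perhaps using many auxiliary states. Theorems 1 and 2 show that none improves the order of growth. The best achievable errors, in the worst case over source processes on $G$, are as follows.

| type of $G$ | probability to disbelief (real ranks) | disbelief to probability |
|---|---|---|
| I | $O(1)$ | $0$ |
| II | $\Theta(\log n)$ | $\Theta(\log n)$ |
| III | $\Theta(n)$ | $\Theta(n)$ |

Earlier work on exact agreement between probability and plain belief concerns conditioning on a fixed space. It includes big-stepped probabilities [2], the stability theory of belief [9], and the tracking problem [10, 11]. The impossibility theorem of Lin and Kelly [10] concerns acceptance rules defined on all probability functions. Our lower bounds concern a single source model, to which the target may be tailored.

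Our upper bounds mostly come from counting paths, as in the theory of ambiguity of automata [17]. The main contribution is the matching lower bounds. Languages that no probabilistic automaton recognizes have long been known [12, 4], but those results do not give rates of error. Lemma 2 is a standard fact of min-plus algebra [1]. Lemma 3 is similar in spirit to arguments that amplify the hardness of sign-representing a function by a polynomial [15].

## 2 From Probability to Spohnian Disbelief

In this section ranks may be arbitrary nonnegative reals or $\infty$. This is needed for the upper bounds, and it only strengthens the lower bounds.

We begin by comparing sums with maxima. Give nonnegative weights to the initial worlds and to the steps on $G$, and multiply weights along paths. If some path for $w$ that ends in $A$ has positive weight, let $\theta_A(w)$ be the total weight of such paths divided by the largest one. Let $R_n$ be the largest ratio $\theta_A(w)/\theta_B(w)$ with $|w|\le n$.

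**Lemma 1** *Always $R_n\le|\Omega|^{n+1}$. For type I, $R_n\le|\Omega|$. For type II, $R_n$ is bounded by a polynomial in $n$.*

**Proof:** Each $\theta_A(w)$ lies between 1 and the number of walks of length $|w|$ in $G$. This gives the first two claims. If the only cycles are loops, a walk changes world at most $|\Omega|-1$ times, so there are polynomially many walks.

It remains to treat $|\Omega|=2$. Let $\theta_{\min}$ and $\theta_{\rm sum}$ be the minimum and the sum of the values $\theta_{\{\omega\}}(w)$ that are defined. Both $\theta_\Omega(w)$ and every defined $\theta_{\{\omega'\}}(wo)$ have the form

$$\frac{\sum_\omega\theta_{\{\omega\}}(w)\,u_\omega}{\max_\omega u_\omega}$$

with $u_\omega\ge0$. Hence they lie in $[\theta_{\min},\theta_{\rm sum}]$. After one more observation, therefore, $\theta'_{\min}\ge\theta_{\min}$ and $\theta'_{\rm sum}\le\theta'_{\min}+\theta_{\rm sum}$. By induction $\theta_{\rm sum}\le(|w|+2)\theta_{\min}$, so $R_n\le n+2$. ∎

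The device can be placed on any graph that has an edge $g\to f$ with $g\ne f$, by making the other worlds impossible. For type III we use a second process.

**Example (the race):** Let $G$ have type III, and choose a simple directed cycle of length $\ell\ge2$. Let $\sigma$ be the permutation that advances this cycle and fixes all other worlds. Choose $u$ on the cycle, put $v=\sigma(u)$, and choose $z\notin\{u,v\}$. Initially $u$ and $z$ have rank 0, and the other worlds are impossible. There are six observations.

| observation | possible steps |
|---|---|
| $e_u,\ e_v,\ e_z$ | all loops, with rank 1 at the named world |
| split | $u\to u,\ u\to v,\ z\to z$ |
| merge | $u\to v,\ v\to v,\ z\to\sigma(z)$ |
| turn | $\omega\to\sigma(\omega)$ for every $\omega$ |

Consider the block

$$b(i,j)=\text{split}\ \,e_u^{\,i}\ e_v^{\,j}\ \text{merge}\ \,\text{turn}^{\ell-1}.$$

Since $\sigma(z)\ne v$ and $\sigma^\ell$ is the identity, the block takes $z$ to $z$ by one path, of rank 0. It takes $u$ to $u$ by two paths, of ranks $i$ and $j$. No other paths start at $u$ or $z$.

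**Lemma 2** *Let $N$ be a $d\times d$ matrix over $\mathbb R\cup\{\infty\}$, and let $\pi=d!$. For all large multiples $m$ of $\pi$, each entry of the min-plus power $N^m$ is the minimum of a fixed finite set of functions $\alpha+\mu m$. Each slope $\mu$ is the mean weight of a simple cycle of $N$. The minimum of the empty set is $\infty$.*

**Proof:** Take a least-weight walk of length $m$ between the given states. Mark its endpoints and one visit to each state it meets. Delete simple cycles between consecutive marks for as long as possible. This leaves a walk of length at most $d(d+1)$ through the same states, and a multiset of simple cycles on those states.

Let $\Gamma$ be a simple cycle of least mean $\mu$ on those states. Any $\pi/|\Gamma'|$ copies of another cycle $\Gamma'$ can be exchanged for $\pi/|\Gamma|$ copies of $\Gamma$ without increasing the weight. So some least-weight walk consists of extra turns around $\Gamma$ and a walk $W$ that meets $\Gamma$, with $|W|$ bounded in terms of $d$.

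As $|\Gamma|$ divides $m$, it divides $|W|$. The pair $(W,\Gamma)$ therefore yields a walk for every large multiple $m$ of $\pi$, with weight $\mathrm{weight}(W)+\mu(m-|W|)$. The entry is the minimum over these finitely many pairs. ∎

**Theorem 1** *Let $G$ be a change graph, and allow real ranks.*

*(i) For every probabilistic process $p$ on $G$ there is a Spohnian process $\delta$ on $G$ such that $E_n(p\to\delta)$ is $O(1)$, $O(\log n)$ or $O(n)$, for types I, II and III respectively.*

*(ii) For types II and III there is a process $p$ on $G$, with rational probabilities, such that every Spohnian process $\delta$ has $E_n(p\to\delta)=\Omega(\log n)$ and $\Omega(n)$, respectively. Here $\delta$ may have any finite number of hidden states. The bounds hold for all large $n$, with constants depending on $\delta$.*

**Proof:**

*Upper bounds.* Take $r=-\log q$. Then $p(A,w)=2^{-\delta(A,w)}\theta_A(w)$ whenever it is positive. If $p(A,w)>p(B,w)$ and $\delta(A,w)\ge\delta(B,w)$, both ranks are finite and $p(A,w)/p(B,w)\le R_n$. Apply Lemma 1.

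*Type II.* Let $p$ be the $\epsilon$-rule image of the device, with $\epsilon=1/2$. After $\tau^mc^j$, the odds of $f$ to $g$ are $(m+1)2^{-j}$.

Let $\delta$ have $d$ hidden states, and let $m,j$ be large multiples of $\pi=d!$. By Lemma 2, each of $\delta(f,\tau^mc^j)$ and $\delta(g,\tau^mc^j)$ is the minimum of a fixed finite set of functions $\alpha+\mu m+\nu j$.

Let $j_1$ and $j_2$ be the multiples of $\pi$ nearest to $\frac12\log m$ and $2\log m$. For large $m$, the difference of any two of these functions has the same sign at $(m,j_1)$ as at $(m,j_2)$. Indeed, that sign is determined by the first nonzero coefficient among those of $m$, $j$ and 1.

So $\delta$ compares $f$ with $g$ in the same way after both records. But the log odds are $\frac12\log m+O(1)$ after one and $-\log m+O(1)$ after the other. One record therefore gives an error of at least $\frac12\log m-O(1)$. Both have length $m+O(\log m)$.

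*Type III.* Let $p$ be the $\epsilon$-rule image of the race, with $\epsilon=1/2$. After $w=b(0,j)^m e_u^{\,t}$, the log odds of $u$ to $z$ are

$$m\rho_j-t,\qquad\text{where }\rho_j=\log(1+2^{-j}).$$

Let $\delta$ have $d$ hidden states, and let $N_j$ be its min-plus matrix for $b(0,j)$. Apply Lemma 2 to the matrix of $e_v$. For large multiples $j$ of $\pi$, every finite entry of $N_j$ is then the value at $j$ of one of finitely many affine functions. Hence every simple cycle mean of $N_j$ is $\mu(j)$ for some $\mu$ in a fixed finite set $\mathcal M$ of affine functions. Let $\mathcal N$ be the set of simple cycle means of the matrix of $e_u$.

The sequence $\rho_j$ decreases strictly to 0, so it agrees with a given affine function only finitely often. We can thus fix a large multiple $j$ of $\pi$ such that $\rho_j$ differs from all the numbers

$$\frac{\mu(j)-\mu'(j)}{\nu'-\nu}\qquad(\mu,\mu'\in\mathcal M,\ \ \nu\ne\nu'\in\mathcal N).$$

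Choose $0<\eta<\rho_j$ so that none of them is within $2\eta$ of $\rho_j$.

By Lemma 2 again, for large multiples $m,t$ of $\pi$, both $\delta(u,w)$ and $\delta(z,w)$ are minima of fixed finite sets of functions $\alpha+\mu(j)m+\nu t$. Let $t_\pm$ be the multiples of $\pi$ nearest to $(\rho_j\pm\eta)m$. For large $m$, the difference of any two of these functions has the same sign at $t_+$ as at $t_-$. This is immediate when $\nu=\nu'$, and it follows from the choice of $\eta$ otherwise.

So $\delta$ compares $u$ with $z$ in the same way after both records, while the log odds are $\mp\eta m+O(1)$. The error is at least $\eta m-O(1)$, and the records have length $O(m)$. ∎

## 3 From Spohnian Disbelief to Probability

Ranks are again integers or $\infty$. The target is now a probabilistic process with arbitrary real parameters, so we need an obstruction that uses nothing about their values.

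The idea is that a finite linear model makes different families of evidence span the same space. The next lemma says that such a model cannot tolerate unlimited repetition of one family while reacting to a small admixture of the other.

**Lemma 3** *Let $(X_i)$ and $(Y_j)$ be finite nonempty families in a real vector space, with sums $X$ and $Y$. Suppose that $X$ is a linear combination of the $Y_j$, and $Y$ a linear combination of the $X_i$, with all coefficients at most $K\ge1$ in absolute value. Let $1\le h\le m$, and let $F$ be an $m$-linear form such that*

*(a) $F>0$ whenever all its arguments are among the $X_i$;*

*(b) $F\le0$ whenever at least $h$ arguments are among the $Y_j$ and the rest are among the $X_i$.*

*Then*

$$(1+K^{-2})^m\le2\sum_{i<h}\binom mi.\tag{2}$$

*In particular, $h=1$ implies $m\le K^2$.*

**Proof:** For $I\subseteq\{1,\dots,m\}$, let $F_I$ be the value of $F$ with $Y$ in the positions of $I$ and $X$ elsewhere. By (a), $F_\emptyset>0$. Expanding each $Y$ in the $X_i$, and using (a), gives

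$$F_I\le K^{|I|}F_\emptyset.$$

Now let $|I|\ge h$. In $F_\emptyset$, expand $X$ in the $Y_j$ at the positions of $I$, and write it as $\sum X_i$ elsewhere. By (b), all the resulting values of $F$ are nonpositive, and their sum is $F_I$. Hence

$$F_\emptyset\le K^{|I|}(-F_I).$$

Finally, $X+Y/K$ is a nonnegative combination of the $X_i$. Therefore

$$0\le F(X+Y/K,\dots,X+Y/K)=\sum_IK^{-|I|}F_I\le F_\emptyset\Big(\sum_{|I|<h}1-\sum_{|I|\ge h}K^{-2|I|}\Big).$$

It follows that $(1+K^{-2})^m=\sum_IK^{-2|I|}\le2\sum_{|I|<h}1$, which is (2). For $h=1$, use $(1+K^{-2})^m\ge1+m/K^2$. ∎

**Lemma 4** *Let $L$ be a linear map on a real space of dimension $D$, and let $Z_j=L^jZ_0$. There is $C\ge1$, depending only on $L$, with the following property. For all $i,i'\ge D$, the families $(Z_j)_{i\le j<i+D}$ and $(Z_j)_{i'\le j<i'+D}$ satisfy the spanning hypothesis of Lemma 3 with $K=D\,C^{|i-i'|+D}$.*

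**Proof:** Write the characteristic polynomial of $L$ as $t^e\chi(t)$, with $\chi(0)\ne0$. Then $\chi(L)Z_j=0$ for all $j\ge D$. If $\chi$ is constant, these $Z_j$ vanish and there is nothing to prove.

Otherwise $t$ is invertible modulo $\chi$. For $i,j\ge D$, the coefficients of $t^{j-i}\bmod\chi$ express $Z_j$ in terms of $Z_i,\dots,Z_{i+D-1}$. Multiplication by $t$ or $t^{-1}$ modulo $\chi$ increases the $\ell_1$ norm of the coefficients by a factor of at most

$$C=\|\chi\|_1\max(1,1/|\chi(0)|).$$

So these coefficients are at most $C^{|j-i|}$ in absolute value. Sum over the $D$ indices $j$ of the other family. ∎

**Theorem 2** *Let $G$ be a change graph.*

*(i) For every Spohnian process $\delta$ on $G$ and every $0<\epsilon<1/|\Omega|$, the error $E_n(\delta\to p_\epsilon)$ is $0$, $O(\log n)$ or $O(n)$, for types I, II and III respectively.*

*(ii) For types II and III there is a process $\delta$ on $G$, with ranks in $\{0,1,\infty\}$, such that every probabilistic process $p$ has $E_n(\delta\to p)=\Omega(\log n)$ and $\Omega(n)$, respectively. Here $p$ may have any finite number of hidden states. The bounds hold for all large $n$, with constants depending on $p$.*

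**Proof:**

*Upper bounds.* Up to a factor that depends only on $|w|$, we have $p_\epsilon(A,w)=\epsilon^{\delta(A,w)}\theta_A(w)$ whenever the rank is finite, and $p_\epsilon(A,w)=0$ otherwise. If $\delta(A,w)<\delta(B,w)$ and $p_\epsilon(A,w)\le p_\epsilon(B,w)$, both ranks are therefore finite, and

$$\delta(B,w)-\delta(A,w)\le\frac{\log R_n}{\log(1/\epsilon)}.\tag{3}$$

Apply Lemma 1. For type I the right side is less than 1, so no such pair exists.

For the lower bounds, let $p$ have $d$ hidden states, and put $D=d^2$. Let $M_o$ be its matrix of step probabilities for the observation $o$, and $M_w$ the product along a word $w$. Then $p(A,w)=qM_w\mathbf 1_A$, where $\mathbf 1_A$ indicates the states labeled in $A$.

*Type II.* Let $\delta$ be the device. By (1), the block $B_j=c^j\tau a^j$ takes $x$ to $\max(x,j)$. Consequently

$$x=\max(j_1,\dots,j_m)-t\quad\text{after}\quad B_{j_1}\cdots B_{j_m}c^t.\tag{4}$$

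The matrix of $B_j$ is $Z_j=L^j(M_\tau)$, where $L(Z)=M_cZM_a$ acts on the $D$-dimensional space of matrices.

Fix $k\ge1$ and put $t=2D+k$. Call $j$ *low* if $D\le j<2D$, and *high* if $2D+2k\le j<3D+2k$. By Lemma 4, the low and high matrices satisfy the spanning hypothesis with $K=D\,C^{2D+2k}$. Put $m=\lfloor K^2\rfloor+1$, and define

$$F(U_1,\dots,U_m)=q\,U_1\cdots U_m\,M_c^{\,t}\,(\mathbf 1_g-\mathbf 1_f).$$

Consider the records (4) in which every index is low or high. If all are low, then $x<-k$. If at least one is high, then $x\ge k$.

Suppose that $p$ made no error of size at least $k$ on these records. Then $F$ would be positive in the first case and negative in the second. Lemma 3 with $h=1$ would give $m\le K^2$, a contradiction.

The records have length at most $m(6D+4k)+t\le C_1^{\,k}$, for a constant $C_1>1$ independent of $k$. Hence $E_n(\delta\to p)\ge\lfloor\log n/\log C_1\rfloor$.

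*Type III.* Let $\delta$ be the race. After $w=b(2D,j_1)\cdots b(2D,j_m)\,e_z^{\,t}$ we have

$$\delta(u,w)-\delta(z,w)=\sum_{i=1}^m\min(2D,j_i)-t.\tag{5}$$

The matrix of $b(2D,j)$ is $PZ_jQ$, where $Z_j=M_{e_v}^{\,j}$ and $P,Q$ are fixed. Take the $Z_j$ with $2D\le j<3D$ as the first family, and those with $D\le j<2D$ as the second. Lemma 4, applied to $L(Z)=M_{e_v}Z$, gives a constant $K$ that depends only on $p$.

Let $H$ be the binary entropy function. Choose $0<\gamma\le1/2$ so small that $2^{H(\gamma)}<1+K^{-2}$. For large $m$, put $k=\lfloor\gamma m/2\rfloor$ and $t=2Dm-k$, and define

$$F(U_1,\dots,U_m)=q\,(PU_1Q)\cdots(PU_mQ)\,M_{e_z}^{\,t}\,(\mathbf 1_z-\mathbf 1_u).$$

If all blocks come from the first family, (5) equals $k$. Each block from the second family lowers it by at least 1. With at least $2k$ such blocks, it is at most $-k$.

Suppose that $p$ made no error of size at least $k$ on these records. Then Lemma 3 would apply with $h=2k\le\gamma m$, giving

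$$(1+K^{-2})^m\le2\sum_{i<2k}\binom mi\le2\cdot2^{H(\gamma)m}.$$

This is false for all large $m$. So there is an error of at least $\lfloor\gamma m/2\rfloor$ on a record of length $O(m)$. ∎

Exact congruence already fails for the most familiar monitoring model, and on typical data.

**Example (the sensor):** Both $g$ and $f$ have initial rank 0. At every step the world either stays as it is or, with rank 1, moves from $g$ to $f$. A sensor then reports $a$ or $c$. An alarm at $g$, or a clear report at $f$, has rank 1.

**Corollary 1** *Suppose the reports are independent and identically distributed, with $0<\Pr(a)<1/2$. Then every probabilistic process almost surely violates congruence with the sensor at infinitely many times.*

**Proof:** With $x=\delta(g,w)-\delta(f,w)$, put $y=\max(x,-1)+1$. An alarm takes $y$ to $y+1$, and a clear report takes it to $\max(y-1,0)$. The world $g$ is believed if $y=0$, and $f$ is believed if $y\ge2$. The block $c^ja^j$ takes $y$ to $\max(y,j)$.

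Let $w_0$ be any record after which $y=0$. Repeat the type II argument with these blocks, low indices in $[D,2D)$, high indices in $[2D+2,3D+2)$, $t=2D$, and $qM_{w_0}$ in place of $q$. The numbers $K$ and $m$ do not depend on $w_0$. So some continuation of $w_0$, of length bounded independently of $w_0$, ends in a violation.

The reflected walk $y$ has negative drift and returns to 0 infinitely often. At each return, the conditional probability of a violation within a fixed number of steps is bounded below. The conditional Borel–Cantelli lemma finishes the proof. ∎

The variable $y$ is Page's cumulative sum statistic [13]. Ritov [14] showed that its stopping rule is Bayes for a prior in which the chance of a change depends on past observations. Corollary 1 concerns the beliefs of the statistic when it keeps running. No prior given by a finite hidden Markov model reproduces them.

## 4 Transformations and Their Cost

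There are two natural ways to regain exact congruence. One is to make all ranks finite, and the other is to fix the horizon in advance. Each has a cost.

**Theorem 3** *(i) Every Spohnian process on the complete change graph whose ranks are all finite has a congruent probabilistic process.*

*(ii) For every $N\ge2$ there is such a process, with two worlds, three observations and ranks in $\{0,1,N\}$, for which every congruent process has more than $\sqrt{(N-2)/3}$ hidden states.*

*(iii) Let $\delta$ be a fixed process on a graph of type II. The $\epsilon$-rule achieves $E_n=0$ for a given $n$ with rational parameters of $O(\log n)$ bits. For the device, every process with $d$ hidden states and rational parameters that achieves $E_n=0$ needs parameters of $\Omega(\log n)$ bits, with a constant depending only on $d$.*

**Proof:**

(i) The conditional disbelief function $\delta_w=\delta(\cdot,w)-\delta(\Omega,w)$ is bounded on worlds by the largest rank. It therefore takes finitely many values, and $\delta_{wo}$ is determined by $\delta_w$ and $o$. Use the pairs $(\delta_w,\omega)$, labeled $\omega$, as hidden states. Start with the distribution $S(\delta_w)$ for the empty record. On observing $o$, move to $(\delta_{wo},\omega')$ with probability $S(\delta_{wo})(\omega')/|\Sigma|$. The posterior on worlds after $w$ is then $S(\delta_w)$, which is congruent with $\delta_w$ by Theorem 2 of [6].

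(ii) In the device, replace every infinite step rank by $N$. Suppose that a congruent process has $d$ states and that $N\ge3d^2+2$. On the records used in the type II argument with $k=1$, we have $|x|\le3d^2+1$ throughout. A new step of rank $N$ is then never cheaper than the loop at its destination, whose rank is at most 1. So (1) remains valid on these records, and the same contradiction follows.

(iii) By (3) and Lemma 1, it suffices to take $1/\epsilon$ to be an integer larger than a polynomial bound on $R_n$.

Conversely, suppose the parameters have at most $b$ bits. The coefficients of the characteristic polynomial of $L$ are then rationals with $O_d(b)$ bits. Hence $C\le2^{O_d(b)}$ in Lemma 4. The type II argument with $k=1$ finds a violation on a record of length $2^{O_d(b)}$. ∎

Thus, in (ii), the probabilistic model must be exponentially larger than the Spohnian one written in binary.

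Theorem 2 classifies graphs, and a particular process on a bad graph may still have a congruent counterpart. For processes with hidden states, no algorithm can recognize these cases. We use Krob's theorem [8]: it is undecidable whether two min-plus automata with weights in $\{0,1,\dots,\infty\}$ compute the same function on words. Such an automaton is a Spohnian process with an additional final rank at each state, and its value on a word is the least total rank of a path.

**Theorem 4** *It is undecidable whether a given Spohnian process, with hidden states labeled by two worlds and with infinite ranks allowed, has a congruent probabilistic process.*

**Proof:** By Krob's theorem it is undecidable whether $\varphi\le\psi$ everywhere, for functions $\varphi,\psi$ given by min-plus automata. These functions are effectively closed under minimum and sum, by disjoint union and product of automata.

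We may assume that $\varphi$ and $\psi$ are finite. To arrange this, replace each by its minimum with $\beta(|w|+2)$, where $\beta$ exceeds all finite weights. This does not affect whether $\varphi\le\psi$.

Take their alphabet to be disjoint from $\{a,c,\tau\}$. Let $\delta_g$ and $\delta_f$ be the two rank functions of the device. Extend all four functions to the union of the alphabets by ignoring foreign letters. Put

$$\Phi=\min(\delta_g+2\psi+1,\ \delta_f+2\varphi),\qquad\Psi=\delta_f+2\psi+1.$$

Then

$$\Phi-\Psi=\min\big(x,\ 2(\varphi-\psi)-1\big).$$

Form a process from the disjoint union of automata for $\Phi$ and $\Psi$, with all their states labeled "no". Add an observation $\#$, which leads with the final ranks to one of two terminal states, so that

$$\delta(\text{no},w\#)=\Phi(w),\qquad\delta(\text{yes},w\#)=\Psi(w).$$

If $\varphi\le\psi$, then "no" is believed after every possible record. A process with uniformly random observations and constant probability $2/3$ for "no" is congruent.

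If $\varphi(w_0)>\psi(w_0)$ for some $w_0$, then for every device record $w$, the sign of $\Phi-\Psi$ at $w_0w$ is the sign of $x$ after $w$. Apply the type II argument with $k=1$, replacing $q$ by $qM_{w_0}$ and $\mathbf 1_g-\mathbf 1_f$ by $M_\#(\mathbf 1_{\rm no}-\mathbf 1_{\rm yes})$. It shows that no process is congruent.

So a congruent process exists exactly when $\varphi\le\psi$. ∎

## 5 Summary and Conclusion

We have determined how well finite-state models can be transformed between probability and Spohn's calculus, in the worst case over the processes on any change graph in which every world can persist. There are three regimes, and they are the same in both directions when Spohnian targets may use real ranks. Exact transformation of disbelief into probability is guaranteed only when the world cannot change. One possible breakdown is enough to force logarithmic error. One reversible change among three or more worlds is enough to force linear error.

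This also bears on the question, raised in [6], of how small $\epsilon$ should be. For a known horizon, (3) says how small suffices. For an unlimited horizon on a graph of type II or III, there are processes for which no real $\epsilon$ suffices. Nor does any other finite probabilistic model improve on the order of growth of the $\epsilon$-rule's worst-case error. The proof of Theorem 2(ii) never uses the nonnegativity of the matrices, so the same is true of every finite-dimensional real linear model.

Two questions remain open. We have not classified graphs in which some worlds cannot persist. And for type III we do not know how many bits a probabilistic process of fixed size needs in order to be congruent up to time $n$. The $\epsilon$-rule shows that $O(n)$ bits suffice, while Theorem 3 gives a lower bound of only $\Omega(\log n)$.
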